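# ON THE SPLITTING OF ATOMS IN DISCRETIZED SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear semi-infinite program in $n$ variables is discretized, the $q$ atoms of its dual solution are replaced by clusters containing $n$ grid points in all. We ask how these points are shared among the atoms. We assume continuous data on a compact index set, Slater's condition, a unique dual solution, and a tie-breaking rule which does not depend on the cost vector. If the cost vector has a density, the cluster sizes then have a limit distribution, and it is the same for all sequences of grids which become dense. For smooth data with a nonsingular Newton system, its generating function is the normalized Jacobian determinant of that system. For nondegenerate interior atoms we obtain an error bound valid for all sufficiently fine grids. With $C^3$ data and quasi-uniform grids we also determine the frequencies of the cluster sizes under refinement, for almost every such cost vector.

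## 1. Notations and preliminaries

We follow the notations of Gustafson [5]. The following assumptions hold throughout:

- $S\subset\mathbb R^k$ is compact;
- $a:S\to\mathbb R^n$ and $b:S\to\mathbb R$ are continuous, and $a(S)$ spans $\mathbb R^n$;
- there is a $y^S$ with $\kappa(s):=a(s)^Ty^S-b(s)>0$ on $S$ (Slater's condition).

The vector $c\in\mathbb R^n$ will vary.

**Program (P).** Minimize $c^Ty$ subject to

$$f(s):=a(s)^Ty-b(s)\ge0,\qquad s\in S.\tag{1}$$

**Program (D).** Maximize $\sum x_ib(s_i)$ over finite subsets $\{s_1,\dots,s_q\}\subset S$ and masses $x_i$ subject to

$$\sum_{i=1}^q x_ia(s_i)=c,\qquad x_i\ge0.\tag{2}$$

Gustafson [5, Section 3] observes that a discretized program generally uses $n$ points even if $q<n$. The points form clusters, which make the simplex basis ill-conditioned and must be merged before Newton's method is started. He analyses the case where all clusters are pairs. *Which atoms split, into how many points, and can this be influenced by the choice of grid?* We show that on average over $c$ the grid has no influence in the limit.

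Rates of convergence for discretization are given by Still [11]. For the Lasso on fine equidistant grids in one dimension, Duval and Peyré [4] show that spikes are recovered as pairs in a low-noise regime. The support size of the Lasso is the trace of a Jacobian matrix [12], and Poon and Peyré [9] compute the corresponding trace without a grid. Our aim is the joint distribution of all cluster sizes, on arbitrary grids and without derivatives.

The idea closest to ours is that the total volume of the cells of a given type in a mixed subdivision does not depend on the subdivision (Huber and Sturmfels [7]). The polynomial form of (4) below is a variant of the polynomiality of Monge–Ampère measures, see [2].

We regard solutions of (D) as nonnegative measures $\mu$ on $S$. Admitting all such measures does not change the optimal value $v(c)$. Let $M$ be the convex cone generated by $a(S)$ and put

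$$N(c)=c^Ty^S-v(c)=\min\Big\{\int\kappa\,d\mu:\int a\,d\mu=c\Big\},\tag{3}$$

with $N=\infty$ outside $M$. The function $N$ is convex, positively homogeneous and bounded below by a positive multiple of $|c|$. Hence $e^{-N}$ is integrable. For $c\in\operatorname{int}M$, the optimal solutions of (P) are the supergradients of $v$ at $c$.

**Definition 1.** For $1\le q\le n$, let $\Omega_q$ be the set of $c\in\operatorname{int}M$ for which the optimal measure is unique and has $q$ atoms. We write $s=(s_1,\dots,s_q)$ for the atoms, in lexicographic order, and $x=(x_1,\dots,x_q)$ for their masses. //

The vectors $a(s_i)$ are linearly independent [5, Lemma 1]. The set of optimal measures depends upper semicontinuously on $c\in\operatorname{int}M$. Hence $\Omega_q$ is a Borel set, and $s,x$ are Borel functions on it.

**Lemma 1.** There is a Borel set $\Sigma_q\subset S^q$ such that $c\mapsto(s,x)$ is a bijection of $\Omega_q$ onto $\Sigma_q\times(0,\infty)^q$.

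*Proof.* Let $\mu$ be optimal for $c\in\Omega_q$. Let $\mu'$ have the same atoms with other positive masses, and put $c'=\int a\,d\mu'$. For small $\epsilon>0$ we have $c'-\epsilon c\in M$, so $c'\in\operatorname{int}M$. Suppose that $\nu\ne\mu'$ is feasible for $c'$ and at least as good as $\mu'$. Then $\mu+\epsilon(\nu-\mu')$ is a second optimal measure for $c$, a contradiction. //

For $z\in(0,\infty)^q$ we may therefore define a bijection of $\Omega_q$ by

$$\Phi_z(c)=\sum_{i=1}^q z_ix_ia(s_i).$$

We write $zx=(z_ix_i)$, $z^m=\prod z_i^{m_i}$ and $m-1=(m_i-1)$.

**Definition 2.** A *grid* is a finite set $T\subset S$ such that $a(T)$ spans $\mathbb R^n$. Its *roughness* is $h(T)=\max_{s\in S}\operatorname{dist}(s,T)$.

A tuple $t\in T^n$ is an *optimal basis* if the $a(t_j)$ are linearly independent and the solution of $a(t_j)^Ty=b(t_j)$, $j=1,\dots,n$, satisfies (1) on $T$. It solves the discretized program for all $c$ in the cone $K(t)$ generated by the $a(t_j)$.

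A *selection* is a family of optimal bases whose cones have disjoint interiors and cover the cone generated by $a(T)$. //

Without degeneracy there is only one selection, up to the order within each basis. In general one is obtained by the usual lexicographic perturbation of $b$. Each grid is supposed to carry an arbitrary but fixed selection. This is what we mean by breaking ties independently of $c$.

**Definition 3.** Let $c\in\Omega_q$ lie in the selected cone $K(t)$. Assign each $t_j$ to the nearest atom $s_i$, taking the first in case of a tie. Let $m_i$ be the number of points assigned to $s_i$. We call $m^T(c)=(m_1,\dots,m_q)$ the *pattern*, and denote the indicator function of $\{c:m^T(c)=m\}$ by $\chi_m^T$. //

The cones overlap only in a null set, on which we use the first of them. Let $v_T$ and $N_T$ be defined like $v$ and $N$, with $T$ in place of $S$.

**Lemma 2.** If $h(T)\to0$, then $N_T\to N$ locally uniformly on $\operatorname{int}M$, and $e^{-N_T}\to e^{-N}$ in $L^1(\mathbb R^n)$.

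*Proof.* Clearly $N_T\ge N$. Enclose $c$ in the interior of a small simplex with vertices $c^j\in\operatorname{int}M$. Move the atoms of an optimal solution for each $c^j$ to nearest grid points. The integrals of $a$ and $\kappa$ change by $o(1)$, so $c$ is eventually a convex combination of the new vertices. Thus $\limsup N_T(c)\le\max_jN(c^j)$.

Shrinking the simplex gives pointwise convergence, which is locally uniform by convexity. Dominated convergence gives the last assertion. //

## 2. Discrete approximations on arbitrary grids

In sums, $m$ runs over the vectors of $q$ positive integers with sum $n$. The following is our main result.

**Theorem 1.** There are functions $p_m\ge0$ on $\Omega_q$, with sum 1, which have the following properties.

a) For all Borel sets $E\subset\Omega_q$ and all $z\in(0,\infty)^q$,

$$\operatorname{vol}\Phi_z(E)=\int_E\sum_m p_m(c)\,z^m\,dc.\tag{4}$$

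This relation, in which no grid occurs, determines the $p_m$ almost everywhere.

b) For every sequence of grids with $h(T)\to0$, every choice of selections and every $g\in L^1(\Omega_q)$,

$$\int g\,\chi_m^T\,dc\longrightarrow\int g\,p_m\,dc.\tag{5}$$

Thus, if $c$ has a density on $\Omega_q$, the probability of the pattern $m$ tends to the expectation of $p_m(c)$.

*Proof.* On $X=S^n\times[0,\infty)^n$ put

$$\gamma(t,\xi)=\sum_j\xi_ja(t_j),\qquad L(t,\xi)=\sum_j\xi_j\kappa(t_j).$$

Let $\beta^T$ be the measure on $S^n$ which gives each selected basis $t$ the mass $|\det(a(t_1),\dots,a(t_n))|$. Put $\rho^T=e^{-L}\beta^T(dt)\,d\xi$. For a selected basis we have $L=N_T\circ\gamma$. A linear change of variables in each cone therefore shows that $\gamma$ maps $\rho^T$ to $e^{-N_T}dc$. In particular

$$\beta^T(S^n)\le(\max\kappa)^n\int e^{-N}dc.$$

Pass to a subsequence along which $\beta^T$ converges weakly to a measure $\beta$. Then $\rho^T$ converges weakly to $\rho=e^{-L}\beta(dt)\,d\xi$. By Lemma 2, $\gamma$ maps $\rho$ to $e^{-N}dc$.

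We first show that $\rho$ is carried by optimal solutions. By (3), $L\ge N\circ\gamma$. Both $L(t,\cdot)$ and $N$ are homogeneous of degree one in $n$ variables, and so

$$\int L\,d\rho=n\rho(X)=n\int_M e^{-N}dc=\int_M Ne^{-N}dc=\int N\circ\gamma\,d\rho.$$

Hence $L=N\circ\gamma$ almost everywhere. It follows that $\sum\xi_j\delta_{t_j}$ is almost always optimal, and that $\gamma$ maps $\beta(dt)\,d\xi$ to Lebesgue measure on $M$.

Let $R_m$ be the set of $t\in S^n$ whose entries are $s_1,\dots,s_q$, repeated $m_1,\dots,m_q$ times, for some $s\in\Sigma_q$. By uniqueness of the optimal measure and Lemma 1, the set $\gamma^{-1}(\Omega_q)$ agrees up to a null set with the disjoint union of the sets $R_m\times(0,\infty)^n$.

Let $\beta_m$ be the image of $\beta|_{R_m}$ under $t\mapsto s$. On $R_m\times(0,\infty)^n$, the mass $x_i$ is the sum of $m_i$ of the variables $\xi_j$. Lebesgue measure on $\Omega_q$ is therefore given, in the coordinates of Lemma 1, by

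$$dc=\sum_m\beta_m(ds)\prod_{i=1}^q\frac{x_i^{m_i-1}}{(m_i-1)!}\,dx_i.\tag{6}$$

Let $p_m$ be the density of the $m$-th term with respect to $dc$. The substitution $x\mapsto zx$ multiplies this term by $z^m$, which gives (4). Comparing coefficients in (4) for bounded $E$ shows that $p_m$ depends neither on the grids nor on the subsequence.

Now let $E\subset\Omega_q$ be a compact set on which $s(c)$ is continuous. The set $F=\gamma^{-1}(E)$ is closed, and $\rho^T(F)\to\rho(F)$ by Lemma 2. By the portmanteau theorem, the restrictions of $\rho^T$ to $F$ converge weakly to that of $\rho$.

Consider on $F$ the pattern of $t$ with respect to the atoms $s(\gamma(t,\xi))$. It is locally constant at each point where all $t_j$ are atoms, hence $\rho$-almost everywhere. Consequently

$$\int_E\chi_m^Te^{-N_T}dc\longrightarrow\rho\{(t,\xi)\in F:t\in R_m\}=\int_Ep_me^{-N}dc.$$

By Lemma 2 this is (5) for $g=1_Ee^{-N}$. By Lusin's theorem, such functions span a dense subspace of $L^1(\Omega_q)$. Thus every subsequence has a further subsequence satisfying (5), and b) follows. //

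**Corollary 1.** Fix a sequence of grids with $h(T)\to0$. For almost every $c\in\Omega_q$, each pattern with $p_m(c)>0$ occurs infinitely often.

*Proof.* Let $E$ be the set of $c\in\Omega_q$ in a given ball for which $m$ does not occur after a given index. Then (5) gives $\int_Ep_m\,dc=0$. //

Hence, on a set where two patterns have positive probability, any prescribed sequence of grids fails to stabilize the cluster sizes almost everywhere.

**Example 1.** Let $S$ consist of two disjoint copies of $[0,1]$, with $a(s)=(1,0,s)^T$ on the first and $a(s)=(0,1,s)^T$ on the second. Let $b=-g_i$ on copy $i$, where $g_i$ is continuous and strictly convex. Denote the minimizer of $g_i(s)-\lambda s$ by $\psi_i(\lambda)$. The points of $\Omega_2=\operatorname{int}M$ have the form

$$c=(x_1,\ x_2,\ x_1\psi_1(\lambda)+x_2\psi_2(\lambda))^T.$$

By (4), $p_{(2,1)}$ is the Radon–Nikodym derivative of $x_1\,d\psi_1$ with respect to $x_1\,d\psi_1+x_2\,d\psi_2$.

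If both $\psi_i$ equal Cantor's function, then $p_{(2,1)}=x_1/(x_1+x_2)$, although $b$ has a dense set of corners and $b''=0$ almost everywhere. If $d\psi_1$ and $d\psi_2$ are mutually singular, then $p_{(2,1)}$ takes only the values 0 and 1. //

## 3. Bounds for the cluster sizes

We next show that the distribution $(p_m)$ is restricted even when the data have no derivatives. For a finite convex function $u$, let $\mathrm{MA}(u)(E)=\operatorname{vol}\partial u(E)$ be its Monge–Ampère measure. We need the real form of an inequality of Dinew [3], and include a proof.

**Lemma 3.** Let $u,w$ be finite convex functions on $\mathbb R^n$. Let $F,G,H$ be the densities of $\mathrm{MA}(u)$, $\mathrm{MA}(w)$ and $\mathrm{MA}((u+w)/2)$ with respect to a common dominating measure. Then almost everywhere

$$H\ge\Theta(F,G):=\big((F^{1/n}+G^{1/n})/2\big)^n.$$

*Proof.* On a ball, the Dirichlet problem for $\mathrm{MA}$, with a finite measure and continuous boundary values, has a unique convex solution. The solutions converge locally uniformly when the measures converge weakly with bounded masses. Also, $\mathrm{MA}$ is weakly continuous under locally uniform convergence. See [6, Sections 1.2 and 1.6].

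Divide an open ball into finitely many Borel sets $E$ of diameter at most $\delta$, and choose $y_E\in E$. Let $u_\delta$ have the boundary values of $u$ and the measure $\sum_E\mathrm{MA}(u)(E)\,\delta_{y_E}$. Define $w_\delta$ likewise.

By the Brunn–Minkowski inequality, the mass of $\mathrm{MA}((u_\delta+w_\delta)/2)$ at $y_E$ is at least $\Theta(\int_EF,\int_EG)$. Since $\Theta$ is concave and homogeneous, this is at least $\int_E\Theta(F,G)$. Now let $\delta\to0$. //

**Theorem 2.** The following statements hold for almost every $c\in\Omega_q$.

a) If $a$ is Hölder continuous with exponent $\theta$, then $p_m(c)=0$ whenever some $m_i>1+k/\theta$.

b) Let $q<n$ and put $\pi_i=\sum_mp_m(c)(m_i-1)/(n-q)$. Then

$$\sum_mp_m(c)\,z^{m-1}\le\Big(\sum_i\pi_iz_i\Big)^{n-q},\qquad z\in(0,\infty)^q.\tag{7}$$

*Proof.* a) In (4) take $E=\{x_1,\dots,x_q\le1\}$, $z_i=R\ge1$ and $z_j=1$ for $j\ne i$. Cover $S$ by $O(R^{k/\theta})$ sets of diameter at most $R^{-1/\theta}$. Then $\Phi_z(E)$ lies within a bounded distance of $O(R^{k/\theta})$ segments of length $O(R)$. Its volume is $O(R^{1+k/\theta})$. Letting $R\to\infty$, we find $\beta_m=0$ for $m_i>1+k/\theta$.

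b) Write (6) as $dc=J_s(x)\,\sigma(ds)\,dx$, where $\sigma=\sum\beta_m$. The polynomial $J_s$ is homogeneous of degree $n-q$, and the left side of (7) is $J_s(zx)/J_s(x)$.

We use the following consequence of [1]. At almost every interior point of its domain, a convex function is differentiable and the point lies in the relative interior of the set where the function equals its tangent plane. For $-v$ this set is the cone generated by the $a(t)$ with $f(t)=0$. Hence every zero of $f$ carries mass in some optimal measure. So for $\sigma$-almost every $s$, the optimal vector $y(s)$ is unique and $f$ vanishes exactly at $s_1,\dots,s_q$.

Up to a null set, these $s$ are covered by countably many compact sets $A$ of such tuples, on which $y(s)$ is continuous and whose $q$ coordinate projections are disjoint. Fix one. The map $s\mapsto y(s)$ is injective on it. For $z\in(0,\infty)^q$ and $\epsilon>0$ define the convex functions

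$$\varphi_i(y)=\max_{s\in A}\,\{b(s_i)-a(s_i)^Ty\},\qquad u_z=\sum_i\{z_i\varphi_i+\epsilon\max(\varphi_i,0)\}.$$

At $y(s)$, the function $\varphi_i$ vanishes and has the single subgradient $-a(s_i)$. Thus

$$\partial u_z(y(s))=\Big\{-\sum x_ia(s_i):z_i\le x_i\le z_i+\epsilon\Big\}.$$

On $y(A)$, the density of $\mathrm{MA}(u_z)$ with respect to the image of $\sigma$ is therefore the integral of $J_s$ over this cube of masses.

Since $u_z$ is affine in $z$, we may apply Lemma 3 to $u_z$ and $u_{z'}$ for all rational $z,z',\epsilon$. Letting $\epsilon\to0$ shows that $J_s^{1/n}$ is concave on $(0,\infty)^q$ for almost every $s$. Then $J_s^{1/(n-q)}$ is quasiconcave, positive and homogeneous of degree one, hence concave. It lies below its tangent plane at $x$, and this is (7). //

By a), if $k=1$ and $a$ is Lipschitz continuous, only single points and pairs survive in the limit, for every continuous $b$. By b), the surplus numbers $m_i-1$ obey all the Chernoff bounds which would hold if the $n-q$ surplus points chose their atoms independently.

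## 4. Relation to the iterative schemes

Suppose now that $S$ is a finite disjoint union of $C^2$ manifolds, on each of which $a$ and $b$ are $C^2$. An example is a box divided into its open faces. The system to which Newton's method is applied in [5, Section 4] is

$$\sum_i x_ia(s_i)=c,\tag{8a}$$
$$x_if(s_i)=0,\qquad i=1,\dots,q,\tag{8b}$$
$$\nabla f(s_i)=0,\qquad i=1,\dots,q.\tag{8c}$$

Derivatives are taken in local coordinates on the manifold containing $s_i$. Let $\Delta$ be the Jacobian determinant of (8) with respect to $(y,x,s)$. We keep $y$ and $s$ at their optimal values and regard $\Delta$ as a polynomial in the masses.

**Theorem 3.** Under these assumptions, for almost every $c\in\Omega_q$ with $\Delta(x)\ne0$,

$$\sum_mp_m(c)\,z^m=\frac{\Delta(zx)}{\Delta(x)}.\tag{9}$$

Thus $p_m$ is the share of the monomial $x^m$ in the Jacobian determinant.

*Proof.* We may assume that $y=\nabla v(c)$ is unique. Consider the $C^1$ map

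$$F(y,x,s)=\Big(\sum x_ia(s_i),\ r\Big),\qquad r=(f(s_i),\nabla f(s_i))_{i=1}^q.$$

Where $r=0$, its Jacobian determinant is $\Delta(x)/\prod x_i$. Near a solution with $\Delta(x)\ne0$, apply in turn $F^{-1}$, the substitution $x\mapsto zx$, and $F$. At $r=0$ the composite map has determinant $\Delta(zx)/\Delta(x)$. It leaves $r$ unchanged, since $r$ does not involve $x$. Hence its restriction to $r=0$ has the same determinant.

At optimal solutions this restriction equals $\Phi_z$. Countably many such neighbourhoods suffice, and $\Phi_z$ is injective. The area formula and (4) therefore give

$$\sum_m p_mz^m=|\Delta(zx)/\Delta(x)|$$

for almost every $c$ and all positive rational $z$. The two sides of (9) are thus polynomials in $z$ with equal squares. They agree at $z=(1,\dots,1)$, and so they coincide. //

Let $A_i=a'(s_i)$ and $H_i=f''(s_i)$. Let the columns of $Z$ be a basis for the orthogonal complement of $a(s_1),\dots,a(s_q)$. If the $H_i$ are positive definite, elimination of the variables $s_i$ gives

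$$\Delta(x)=\text{const}\cdot x_1\cdots x_q\,\det(Z^TGZ),\qquad G=\sum_ix_iA_iH_i^{-1}A_i^T,\tag{10}$$

with a nonzero constant independent of $x$. By the Cauchy–Binet formula, the $p_m$ are then proportional to sums of squared minors. Such weights also occur as the volumes of the tiles in McDonough's periodic tilings [8]. We do not decide here whether a formula of this kind holds for all continuous data.

**Example 2.** Let $k=1$ and $a_r(s)=s^{r-1}$, and suppose that the atoms are interior with $f''(s_i)>0$. Put $w(s)=\prod(s-s_i)$. As columns of $Z$ we take the coefficient vectors of $w(s)s^j$, $0\le j<n-q$. The probability that exactly the atoms in a set $I$ of size $n-q$ become pairs is proportional to

$$\prod_{i\in I}\frac{x_i\,w'(s_i)^2}{f''(s_i)}\prod_{i<j,\ i,j\in I}(s_i-s_j)^2.$$

In particular, let $S=[-2,2]$, $n=3$ and $b(s)=-s^4$. For $0<r<2$ the atoms $\mp r$ correspond to $f(s)=(s^2-r^2)^2$, and the left one splits with probability $x_1/(x_1+x_2)$.

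On a symmetric grid, four constraints are active if $r$ lies between two positive grid points. Whenever $x_1>x_2$, some optimal basis then contains both left points. Thus Theorem 1 would be false if ties could be broken in a way depending on $c$. //

## 5. Error bounds and successive refinement

**Definition 4.** A vector $c\in\Omega_q$ is *regular* if, for some optimal $y$,

- i) $f$ vanishes only at $s_1,\dots,s_q$;
- ii) these are interior points of $S$, near which $a$ and $b$ are $C^2$;
- iii) the $H_i$ are positive definite and $\Delta(x)\ne0$. //

Then $y$ is unique, since the difference of two optimal vectors would give a null vector of the Jacobian matrix.

Near a regular solution, the equations $f(s_i)=0$, $\nabla f(s_i)=0$ define a $C^1$ manifold $\Gamma$ of pairs $(y,s)$, of dimension $n-q$. Take $\Gamma$ so small that $f\ge0$ and i)–iii) persist, and that the $s_i$ stay in small, well separated balls. By (10), $\Delta\ne0$ for all positive masses. Hence

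$$W=\Big\{\sum x_ia(s_i):(y,s)\in\Gamma,\ x\in(0,\infty)^q\Big\}$$

is an open set of regular vectors. On $W$ we number the atoms by their balls. Then $y,x,s$ are $C^1$ functions of $c$, and $\Phi_z$ is a diffeomorphism of $W$. The proof of Theorem 3 applies on $W$, and we take the $p_m$ to be given by (9) everywhere there.

Below, $Q\subset W$ is compact. Constants may depend on $Q$ and the data, but not on the grid or its selection. The next estimate is of a familiar type, cf. [11].

**Lemma 4.** Let $c\in Q$ and $h(T)\le h$, with $h$ small. Then every point of a basis solving the discretized program is within $Ch$ of an atom. The total mass of the $i$-th cluster is $x_i+O(h)$.

*Proof.* Let $y+\eta$ solve the discretized Program (P). It is a supergradient of $v_T$, so $\eta\to0$ uniformly on $Q$ by Lemma 2 and [10, Theorem 24.5]. The function $\hat f=f+\eta^Ta$ has a nondegenerate local minimum at a point $\hat s_i=s_i+O(|\eta|)$, with value

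$$e_i=\eta^Ta(s_i)-\tfrac12\eta^TA_iH_i^{-1}A_i^T\eta+o(|\eta|^2).$$

Since $\hat f\ge0$ at a grid point within $h$ of $\hat s_i$, we have $e_i\ge-Ch^2$. From $c^T\eta\le0$ we obtain

$$\sum x_ie_i+\tfrac12\eta^TG\eta\le o(|\eta|^2).$$

Thus $|e_i|$ and $\eta^TG\eta$ are at most $Ch^2+o(|\eta|^2)$, and $\eta^Ta(s_i)=O(h^2+|\eta|^2)$. By (10), the matrix $G+\sum a(s_i)a(s_i)^T$ is positive definite. Hence $|\eta|=O(h)$.

Every zero $t$ of $\hat f$ is near some $\hat s_i$, and there $|t-\hat s_i|^2\le C|e_i|=O(h^2)$. This proves the first assertion. The total mass is at most $N_T(c)/\min\kappa$, which is bounded. The cluster masses $\hat x_i$ therefore satisfy $\sum\hat x_ia(s_i)=c+O(h)$, and linear independence gives the second assertion. //

Let $\operatorname{osc}_\delta g(c)$ denote the oscillation of $g$ on the open ball with centre $c$ and radius $\delta$.

**Theorem 4.** There are $C,h_0>0$ with the following property. For every grid with $h(T)\le h\le h_0$ and every bounded Borel function $g$ vanishing outside $Q$,

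$$\Big|\int g\,(\chi_m^T-p_m)\,dc\Big|\le C\int\operatorname{osc}_{Ch}g\,dc.\tag{11}$$

In particular, the left side is $O(h)$ if $g$ is the indicator function of a convex subset of $Q$.

*Proof.* Fix $z$, and let $Q'\subset W$ be a compact neighbourhood of $Q\cup\Phi_z(Q)$. For small $h$, the interiors of the selected cones meeting $Q'$ cover almost all of $Q'$. By Lemma 4, the division of such a basis into clusters is determined by the basis alone.

On each of these open cones, let $\Phi_z^T$ multiply the masses in the $i$-th cluster by $z_i$. This is a linear bijection of the cone onto itself. Its determinant is $z^{m^T}$ and its inverse is $\Phi_{1/z}^T$. By Lemma 4, $\Phi_z^T$ and $\Phi_{1/z}^T$ differ from $\Phi_z$ and $\Phi_{1/z}$ by $O(h)$ almost everywhere on $Q'$. Changing variables, we get

$$\sum_mz^m\int g\,(\chi_m^T-p_m)\,dc=\int_{Q'}\{g(\Phi^T_{1/z}c)-g(\Phi_{1/z}c)\}\,dc.$$

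The last integrand is bounded in modulus by $\operatorname{osc}_{Ch}g(\Phi_{1/z}c)$. Hence the polynomial on the left is bounded at $z$ by the right side of (11). Its coefficients are fixed linear combinations of its values at finitely many $z$, and (11) follows. //

Finally we keep $c$ fixed and refine the grid.

**Theorem 5.** Let $a$ and $b$ be $C^3$ in the interior of $S$, and let $\theta>0$. For $0<h\le h_1$, let $T_h$ be a grid of roughness at most $h$ whose points are at least $\theta h$ apart. Assume that $T_h$ and its selection are piecewise constant in $h$. Then for almost every regular $c$,

$$\lim_{\epsilon\to0}\frac1{\log(1/\epsilon)}\int_\epsilon^{h_1}\chi_m^{T_h}(c)\,\frac{dh}h=p_m(c).\tag{12}$$

*Proof.* It suffices to treat a closed cube $Q\subset W$ and small $h$. The tuples $s(c)$, $c\in Q$, are covered by $O(h^{q-n})$ balls of radius $h$, since $\Gamma$ has dimension $n-q$. By Lemma 4 and the separation of the grid points, each ball accounts for a bounded number of bases. Thus the selected cones divide $Q$ into $O(h^{q-n})$ convex pieces.

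Each piece lies within $O(h)$ of a subspace of dimension $q$. It is therefore contained in a box with $q$ sides $O(1)$ and $n-q$ sides $O(h)$, and its surface area is $O(h^{n-q-1})$. The total surface area is $O(1/h)$.

Put $X_\tau=1_Q\,(\chi_m^{T_h}-p_m)$ with $h=e^{-\tau}$. The pattern is constant inside each piece, and $p_m$ is Lipschitz continuous on $Q$. The points of a convex body within $\delta$ of its boundary have volume at most $\delta$ times its surface area. Hence

$$\int\operatorname{osc}_\delta X_\tau\,dc\le C\delta e^{\tau},\qquad0<\delta\le1.$$

Theorem 4 with $g=X_\tau$ now gives, for a sufficiently large $\tau_0$,

$$\Big|\int X_\tau X_{\tau'}\,dc\Big|\le Ce^{-(\tau'-\tau)},\qquad\tau'\ge\tau\ge\tau_0.$$

The averages $Y_R=R^{-1}\int_{\tau_0}^{\tau_0+R}X_\tau\,d\tau$ therefore satisfy $\int Y_R^2\,dc\le C/R$. Summing over $R=1,4,9,\dots$ shows that $Y_R\to0$ almost everywhere along the squares. Since $|X_\tau|\le1$, the same holds as $R\to\infty$ through all values. //

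In particular, let the mesh of a uniform grid on a box be halved repeatedly. For $C^3$ data and almost every regular $c$, the proportion of levels at which the pattern $m$ appears tends to the share of $x^m$ in $\Delta(x)$.
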